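\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts}
\usepackage{hyperref}

\title{Entropy and Typicality of Random Composition Trees:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random composition tree is grown by repeatedly dividing an integer into $k$ ordered, possibly empty parts, uniformly at random.
Sivan, Zhong, Can, Katkov and Tsodyks recently showed that the entropy of these trees is asymptotically linear in the root size, expressed the entropy rate as a series, and established typicality.
Here we give a short, self-contained proof of all three results, for every fixed $k\ge2$ and for both of their stopping rules.
First, we show that one summation identity controls both the mean and the variance of the information content, with power-saving error terms.
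Second, we obtain the entropy rate from a Beta integral, which also yields a closed form for the normalization constant of their series.
The proof needs no Poissonization, complex analysis, renewal theory or moment theorem.
\end{abstract}

\section{Introduction: The Model and Its Entropy}

A text can be divided into coherent chunks, each chunk into smaller ones, and so on. Random composition trees were introduced as a statistical description of this hierarchy \cite{Zhong2025}, and their entropy rate has been compared with that of natural language \cite{Zhong2026}.

Fix a branching factor $k\ge2$. The tree $T_n$ starts from a root of size $n\ge2$, which splits into $k$ children. The vector of their sizes is uniform among the
\[
Z_n=\binom{n+k-1}{k-1}
\]
ordered $k$-tuples of non-negative integers with sum $n$. Children of size $0$ or $1$ are leaves. In the \emph{original model}, a child as large as its parent is also a leaf, whereas in the \emph{resplitting model} it is not. All other children split independently by the same rule. We treat the two models together, writing $\sigma=1$ for the original model and $\sigma=0$ for the resplitting model. The information content of the tree is $I(T_n)=-\log P(T_n)$, its entropy is $H(n)=\mathbb E\,I(T_n)$, and the entropy of a single splitting is $S(n)=\log Z_n$.

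We prove the three main results of Sivan et al.\ \cite{Sivan2026}, in the following form. They hold in both models, and all constants may depend on $k$.

\emph{First, the entropy grows linearly.} There are constants $h>0$ and $\alpha<1$ such that
\begin{align}
H(n)=hn+O(n^\alpha). \label{eq:main1}
\end{align}

\emph{Second, the entropy rate is explicit.} With $H_k$ the $k$-th harmonic number,
\begin{align}
h=\sum_{m=2}^\infty a_mS(m),\qquad
a_m=\frac1{H_k-1}\int_0^1(1-x)^m(1-\sigma x^{k-1})\,G(x)\,dx, \label{eq:main2}
\end{align}
where $G(x)=\sum_{j\ge1}g_jx^j$ is given by
\begin{align}
g_1=1,\qquad g_j=\frac{k}{Z_j-k}\sum_{i=1}^{j-1}e_{j-i}\,g_i\quad(j\ge2),\qquad
\sum_{i\ge0}e_ix^i=\frac{1-\sigma x^{k-1}}{(1-x)^{k-1}}. \label{eq:g}
\end{align}
In the resplitting model this reduces to $a_m=1/\big((H_k-1)m(m-1)\big)$. In the original model, termwise integration gives exactly the inverse factorial series of \cite{Sivan2026}. The prefactor of that series, specified there through a normalization condition, equals $1/\big(2(H_k-1)\big)$.

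\emph{Third, large trees are typical.} We have
\begin{align}
\operatorname{Var}I(T_n)=O(n^{2\alpha}), \label{eq:main3}
\end{align}
so $I(T_n)/n\to h$ in mean square and in probability. Likewise, for fixed $m\ge2$, the number $N_m(T_n)$ of internal nodes of size $m$ satisfies $N_m(T_n)/n\to a_m$.

In \cite{Sivan2026}, linear growth is derived by Poissonization, a Mellin transform and the location of the roots of a characteristic equation. The growth rates $a_m$ then require a separate argument, which passes to the limit in a backward recursion, proves complete monotonicity, and applies the Hausdorff moment theorem. The resplitting model is also a split tree in the sense of Devroye \cite{Devroye1999}. Its entropy rate and typicality, without error exponents, therefore follow from the general theory of Holmgren, Ischebeck and Janson \cite{HIJ2026}. For the closely related $m$-ary search trees, see the transfer theorems of \cite{FillKapur} and the entropy calculation of \cite{GMS2018}.

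Our simplification is to start from an explicit solution of the backward recursion and use it to prove that the limits exist. The backward recursion, its normalization condition and the variance decomposition are taken from \cite{Sivan2026}, and Eq.~\eqref{eq:g} is a rearrangement of the integral equation in their Appendix~D. The flux introduced in Section~\ref{sec:rec} is the analogue of the overshoot distribution of Aldous, Janson and Li \cite{AJL2024}, who use it to identify a limit for the harmonic descent chain after proving its existence by coupling. We obtain existence and value together by subtracting a multiple of the flux from the recursion, which is a form of Doeblin's classical minorization argument \cite[Chapter~16]{MeynTweedie}.

\section{Forward and Backward Recursion Equations}\label{sec:rec}

Put $d=k-1$ and $c_i=\binom{i+d-1}{d-1}$ for $i\ge0$, with $c_i=0$ for $i<0$, so that $\sum_i c_ix^i=(1-x)^{-d}$. A given child of a node of size $n$ has size $m\le n$ with probability
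\begin{align}
p_n(m)=\frac{c_{n-m}}{Z_n}=\frac d{n+d}\prod_{i=1}^{d-1}\frac{n-m+i}{n+i}. \label{eq:p}
\end{align}
Since the $k$ parts of a composition add up to $n$,
\begin{align}
k\sum_{m=1}^n m\,p_n(m)=n. \label{eq:size}
\end{align}
The expected number of \emph{internal} children of size $m$ is $w_{n,m}=kp_n(m)$ for $2\le m\le n-\sigma$, and $w_{n,m}=0$ otherwise. From Eq.~\eqref{eq:p},
\begin{align}
\sum_m w_{n,m}\le k,\qquad w_{n,m}\le\frac{k^2}n,\qquad
w_{n,m}\ge\frac{2^{-k}}n\ \text{ if }2\le m\le \frac n2. \label{eq:wbounds}
\end{align}

Assign to each composition $\vec M$ of each $n\ge2$ a cost $\tau(\vec M)=O(\log n)$, and let $t(n)$ be its average over the compositions of $n$. Let $X_n$ be the total cost of the splittings in $T_n$. The probability of a tree is the product of the probabilities of its splittings, so the cost $\tau=S(n)$ gives $X_n=I(T_n)$. The cost $\tau=\mathbb I_{n=m}$ gives $X_n=N_m(T_n)$. Implied constants below may depend on $\tau$.

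The variable $X_n$ has a finite second moment, by induction on $n$. Indeed, a node produces a child of its own size with probability $k/Z_n<1$, so at most a geometric number of splittings occur before all internal nodes are smaller. Conditioning on the first splitting, we see that $F(n)=\mathbb EX_n$ satisfies the forward recursion
\begin{align}
F(n)=t(n)+\sum_{m=2}^n w_{n,m}F(m),\qquad n\ge2. \label{eq:forward}
\end{align}

In Section~\ref{sec:solution} we exhibit, by a direct calculation that uses only Eqs.~\eqref{eq:p} and \eqref{eq:size}, a sequence that satisfies the backward recursion and decays like $m^{-2}$:
\begin{align}
b_m=\sum_{n\ge m}b_nw_{n,m},\qquad
\frac1{(m+2)(m+3)}\le b_m\le\frac1{m(m-1)},\qquad m\ge2. \label{eq:backward}
\end{align}
Given this sequence, define the \emph{flux} from sizes above $N$ into size $m$ by
\[
f_N(m)=\sum_{j>N}b_jw_{j,m}\quad\text{for }2\le m\le N,
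\]
and put $f_N(m)=0$ otherwise. Multiply Eq.~\eqref{eq:forward} by $b_n$, sum over $2\le n\le N$, and move all terms involving $F$ to the left. The coefficient of $F(m)$ is $b_m-\sum_{n\le N}b_nw_{n,m}=f_N(m)$. Hence \emph{any} two sequences $F$ and $t$ related by Eq.~\eqref{eq:forward} satisfy
\begin{align}
\sum_{m=2}^Nf_N(m)F(m)=\sum_{m=2}^Nb_m\,t(m). \label{eq:identity}
\end{align}

This identity is useful because the flux is comparable to the weights of the recursion. By Eqs.~\eqref{eq:wbounds} and \eqref{eq:backward}, for $2\le m\le N$,
\[
\sum_{j\ge2N}\frac{2^{-k}}{j(j+2)(j+3)}\le f_N(m)\le\sum_{j>N}\frac{k^2}{j^2(j-1)},
\]
and both bounds are of order $N^{-2}$. Comparing with Eq.~\eqref{eq:wbounds}, we find constants $\varepsilon,C>0$, depending only on $k$, such that
\begin{align}
\varepsilon n\,f_{\lfloor n/2\rfloor}(m)\le w_{n,m}\le Cn\,f_n(m),\qquad 2\le m\le n. \label{eq:compare}
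\end{align}
The left inequality will give linear growth, and the right one will give typicality.

\section{Linear Growth of the Entropy}\label{sec:linear}

In this section we show that every cost as above satisfies
\begin{align}
F(n)=\rho n+O(n^\alpha),\qquad \rho=\frac1\mu\sum_{m=2}^\infty b_m\,t(m), \label{eq:mean}
\end{align}
with constants $\mu>0$ and $\alpha\in[3/4,1)$ that do not depend on the cost. Eq.~\eqref{eq:main1} is the case $t=S$.

Let $L$ be the total size of those children of the root that are leaves. Its mean,
\[
\ell(n)=kp_n(1)+\sigma kn\,p_n(n),
\]
lies in $(0,2k]$, because $p_n(n)=1/Z_n\le1/n$. By Eq.~\eqref{eq:size}, the sequence $n\mapsto n$ solves the forward recursion with $\ell$ in place of $t$. Thus Eq.~\eqref{eq:identity} gives
\begin{align}
\sum_{m=2}^Nm f_N(m)=\sum_{m=2}^Nb_m\ell(m)\ \xrightarrow[N\to\infty]{}\ \mu:=\sum_{m=2}^\infty b_m\ell(m)\in(0,\infty). \label{eq:mu}
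\end{align}

The remainder $R(n)=F(n)-\rho n$ solves the forward recursion with inhomogeneous term $u(n)=t(n)-\rho\ell(n)=O(\log n)$. Our choice of $\rho$ makes $\sum_{m\ge2}b_mu(m)=0$, so Eq.~\eqref{eq:identity} becomes
\begin{align}
\sum_{m=2}^Nf_N(m)R(m)=-\sum_{m>N}b_mu(m)=O\Big(\frac{\log N}N\Big). \label{eq:small}
\end{align}
We can therefore remove a multiple of the flux from the recursion at little cost. For $n\ge4$, put
\[
v_{n,m}=w_{n,m}-\varepsilon nf_{\lfloor n/2\rfloor}(m),
\]
which is non-negative by Eq.~\eqref{eq:compare}. Eq.~\eqref{eq:small} gives
\begin{align}
R(n)=O(\log n)+\sum_{m=2}^nv_{n,m}R(m). \label{eq:reduced}
\end{align}

The new weights lose a fixed fraction of the total size. By Eqs.~\eqref{eq:size} and \eqref{eq:mu},
\[
0\le\sum_m v_{n,m}\frac mn\le1-\delta,\qquad\text{where }\delta=\varepsilon b_2\ell(2)>0.
\]
Set $\alpha=1-\delta/(2k)\in[3/4,1)$. Concavity gives $z^\alpha\le z+1-\alpha$ for $z\ge0$, and $\sum_mv_{n,m}\le k$, so
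\[
\sum_mv_{n,m}\Big(\frac mn\Big)^\alpha\le1-\delta+k(1-\alpha)=1-\frac\delta2.
\]
Now let $B$ be the maximum of $|R(n)|/n^\alpha$ over a finite range $2\le n\le n'$. Either it is attained at some $n\le3$, or Eq.~\eqref{eq:reduced} at the maximizing $n$ gives $B\le C'+(1-\delta/2)B$, with $C'$ independent of $n'$. In both cases $B$ is bounded independently of $n'$, which proves Eq.~\eqref{eq:mean}.

\section{Calculating the Entropy Rate}\label{sec:rate}

We now supply the sequence $b_m$ and show that $\mu=H_k-1$. Eq.~\eqref{eq:main2} then follows from Eq.~\eqref{eq:mean}, with $a_m=b_m/\mu$.

\subsection{Solving the Backward Recursion}\label{sec:solution}

With $G$ as in Eq.~\eqref{eq:g}, we claim that Eq.~\eqref{eq:backward} holds for
\begin{align}
b_m=\int_0^1(1-x)^m(1-\sigma x^d)\,G(x)\,dx. \label{eq:b}
\end{align}

We begin with the bounds. If $\sigma=0$, then $e_i=c_i$, and Eq.~\eqref{eq:size} says precisely that $g_j=j$ solves Eq.~\eqref{eq:g}. If $\sigma=1$, then $e_i=c_i-c_{i-d}$ lies between $0$ and $c_i$, so $0\le g_j\le j$ by induction. In both cases,
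\[
x\le G(x)\le\frac x{(1-x)^2},\qquad 0\le x<1.
\]
The integrand in Eq.~\eqref{eq:b} therefore lies between $x(1-x)^{m+1}$ and $x(1-x)^{m-2}$. Integrating gives the bounds in Eq.~\eqref{eq:backward}. For $\sigma=0$ the upper bounds are equalities, so $b_m=1/(m(m-1))$.

We turn to the recursion. Since $e_0=1$ and $Z_1=k$, Eq.~\eqref{eq:g} can be written as
\begin{align}
k\,\frac{1-\sigma x^d}{(1-x)^d}\,G(x)=\sum_{j\ge1}Z_jg_jx^j. \label{eq:gf}
\end{align}
The Beta integral has the symmetry
\[
Z_j\int_0^1x^j(1-x)^{n+d}\,dx=\frac{(j+d)!\,(n+d)!}{d!\,(j+n+d+1)!}=Z_n\int_0^1x^{j+d}(1-x)^n\,dx.
\]
Multiply this by $g_j$ and sum over $j$. Here and in the next step all terms are non-negative, so sums and integrals may be exchanged. By Eq.~\eqref{eq:gf}, the left side sums to $kb_n$, and hence
\begin{align}
\frac{kb_n}{Z_n}=\int_0^1(1-x)^nx^d\,G(x)\,dx. \label{eq:dual}
\end{align}
Finally, multiply by $c_{n-m}$ and sum over $n\ge m+\sigma$. Since $\sum_{i\ge\sigma}c_i(1-x)^i=x^{-d}-\sigma$, we get
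\[
\sum_{n}b_nw_{n,m}=\int_0^1(1-x)^m(x^{-d}-\sigma)\,x^d\,G(x)\,dx=b_m,
\]
as claimed.

\subsection{Normalization}

For $\sigma=0$, we have $\ell(n)=kc_{n-1}/Z_n$ and $G(x)=x/(1-x)^2$. Multiplying Eq.~\eqref{eq:dual} by $c_{n-1}$ and summing over $n\ge2$ gives
\[
\mu=\int_0^1(1-x)(1-x^d)\,G(x)\,dx=\int_0^1(x+x^2+\dots+x^d)\,dx=H_k-1.
\]
For $\sigma=1$, we use $\mu=\lim_N\sum_mmf_N(m)$ from Eq.~\eqref{eq:mu}. The flux $f_N$ involves only the weights $w_{j,m}$ with $j>N\ge m$, which are the same in the two models, and the numbers $b_j$ with $j>N$, which agree up to a factor $1+O(1/N)$ by Eq.~\eqref{eq:backward}. The limit is therefore again $H_k-1$.

This proves Eq.~\eqref{eq:main2}. In Appendix~\ref{app:series} we check that it agrees term by term with the series of \cite{Sivan2026}, and recover the special cases given there.

\section{Typicality}\label{sec:typical}

In this section we show that $V(n)=\operatorname{Var}X_n$ is $O(n^{2\alpha})$ for every cost. Given the first splitting $\vec M$, the subtrees are independent. By the law of total variance, $V$ thus solves the forward recursion with inhomogeneous term $U(n)=\operatorname{Var}\big(\mathbb E[X_n\mid\vec M]\big)$.

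The sizes of the internal children add up to $n-L$, so
\[
\mathbb E[X_n\mid\vec M]-\rho n=\tau(\vec M)-\rho L+\sum_{i\text{ internal}}R(M_i)=-\rho L+O(n^\alpha).
\]
Since $\mathbb EL^2\le n\ell(n)\le2kn$ and $2\alpha>1$, it follows that $U(n)=O(n^{2\alpha})$. As $V\ge0$, we may apply the right inequality of Eq.~\eqref{eq:compare}, followed by Eq.~\eqref{eq:identity}:
\begin{align}
V(n)\le U(n)+Cn\sum_{m=2}^nf_n(m)V(m)=U(n)+Cn\sum_{m=2}^nb_mU(m)=O(n^{2\alpha}).
\end{align}
The last step uses $b_m=O(m^{-2})$ and $2\alpha>1$.

Together with Eq.~\eqref{eq:mean}, this gives $\mathbb E(X_n/n-\rho)^2=O(n^{2\alpha-2})$. Taking $X_n=I(T_n)$ proves Eq.~\eqref{eq:main3} and the convergence of $I(T_n)/n$ to $h$. Taking $X_n=N_m(T_n)$ proves the convergence of $N_m(T_n)/n$ to $a_m$. In particular, for fixed $\theta>0$, Chebyshev's inequality shows that the trees of root size $n$ with
\[
e^{-n(h+\theta)}\le P(T)\le e^{-n(h-\theta)}
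\]
have total probability $1-O(n^{2\alpha-2})$. Their number is consequently between $(1-o(1))e^{n(h-\theta)}$ and $e^{n(h+\theta)}$.

The `unpositioned zeros' variant of \cite{Sivan2026}, obtained by erasing the empty nodes of the original model, is covered as well. Its information content is the total cost for $\tau(\vec M)=S(n)-\log\binom ki$, where $i$ is the number of non-zero parts of $\vec M$. Eqs.~\eqref{eq:main1}, \eqref{eq:main2} and \eqref{eq:main3} thus hold for it with the same $a_m$ as in the original model, and with $S$ replaced by the average of this cost.

\section{Discussion}

Linear growth, the value of the entropy rate and typicality all follow from Eq.~\eqref{eq:identity}, applied in turn to the size, to the remainder of the mean, and to the variance. Because the backward solution is written down in advance, there is no need to show separately that the growth rates exist, that they satisfy the backward recursion, or that this recursion determines them. The extra stopping rule of the original model enters the solution through the factor $1-x^{k-1}$. Once this factor is taken out, the remaining series has non-negative coefficients bounded by those of the resplitting model, which settles its convergence.

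We have not tried to optimize the exponent $\alpha$, and the argument does not describe the subextensive part of the entropy. Nor have we treated the extension of linear growth to other splitting distributions. Both topics are discussed in \cite{Sivan2026}, in addition to the three main results proved here.

\appendix

\section{Recovering the Inverse Factorial Series}\label{app:series}

In this appendix we take $\sigma=1$ and translate Eq.~\eqref{eq:main2} into the form used in \cite{Sivan2026}.

\subsection{The Coefficients}

Define $\gamma_r$ by $2(1-x^d)G(x)=\sum_{r\ge2}r\gamma_rx^{r-1}$. Explicitly, $\gamma_r=2(g_{r-1}-g_{r-1-d})/r$, with $g_j=0$ for $j\le0$, so that $\gamma_2=1$. Since $\int_0^1rx^{r-1}(1-x)^m\,dx=\binom{m+r}r^{-1}$, termwise integration gives
\begin{align}
a_m=\mathcal N\sum_{r=2}^\infty\gamma_r\binom{m+r}r^{-1},\qquad \mathcal N=\frac1{2(H_k-1)}.
\end{align}
This is justified, and the series converges absolutely for every $m\ge2$, because $\sum_rr|\gamma_r|x^{r-1}\le4G(x)\le4/(1-x)^2$. The condition that determines $\mathcal N$ in \cite{Sivan2026} is $\sum_ma_m\ell(m)=1$, which holds by Eq.~\eqref{eq:mu}.

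In \cite{Sivan2026}, the coefficients are defined by $\gamma_2=1$ and
\begin{align}
\gamma_i=\frac1{1-\beta_{i,i}}\sum_{r=2}^{i-1}\gamma_r\beta_{r,i},\qquad i\ge3, \label{eq:gamma}
\end{align}
where, in terms of rising factorials,
\[
\beta_{r,r+j}=\frac{r\lambda_r}{r+j}\big(\eta_{r,j}-\mathbb I_{j\ge d}\,\eta_{r,j-d}\big),\qquad
\lambda_r=\frac{k!}{(r)_d}=\frac k{Z_{r-1}},\qquad
\eta_{r,j}=\frac{(r)_j(d)_j}{(r+d)_j\,j!}.
\]
We check that our coefficients satisfy this recursion. From $(r)_d(r+d)_j=(r)_j(r+j)_d$ we get $\lambda_r\eta_{r,j}=\lambda_{r+j}c_j$, and so
\[
\beta_{r,i}=\frac ri\big(\lambda_ic_{i-r}-\lambda_{i-d}\,c_{i-d-r}\big),
\]
where the second term is absent if $r>i-d$. The coefficient of $x^{i-1}$ in Eq.~\eqref{eq:gf} gives $\lambda_i\sum_{r=2}^ir\gamma_rc_{i-r}=2g_{i-1}$ for $i\ge2$. Using this at $i$, and at $i-d$ when $i-d\ge2$, we obtain
\[
\sum_{r=2}^i\gamma_r\beta_{r,i}=\frac2i\,(g_{i-1}-g_{i-1-d})=\gamma_i.
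\]
Since $\beta_{i,i}=\lambda_i<1$ for $i\ge3$, this is Eq.~\eqref{eq:gamma}.

\subsection{Special Cases}

For every $k$, Eq.~\eqref{eq:b} shows that $a_m$ decreases with $m$, and Eq.~\eqref{eq:backward} shows that $m^2a_m\to1/(H_k-1)$.

For binary trees, $e_i=0$ for all $i\ge1$. Hence $G(x)=x$ and $a_m=2/\big((m+2)(m+3)\big)$.

For large branching factors, note that $e_i=c_i$ for $i<d$, so $g_j=j$ for $j\le d$. As $k\to\infty$ with $m$ fixed, the integrand in Eq.~\eqref{eq:b} therefore tends to its upper bound $x(1-x)^{m-2}$. By dominated convergence, $(H_k-1)a_m\to1/(m(m-1))$.

\end{document}
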